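# PointCurve: Point Set Orderings That Are Both Local and Stable in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequence model can read a point cloud only after its points are put in a list. Consecutive entries should be close in space, and a small change of the cloud should change the list little. Sorting along a space-filling curve has the first property and lacks the second. We show that, in every fixed dimension, one deterministic ordering has both. For $n$ points in $[0,1]^d$ and every scale $r\le1$, its list splits into $O(r^{-d})$ runs of diameter at most $r$. Moving the points by $\delta$ on average displaces only $O(n\delta/r+r^{-d})$ entries by more than $r$. For $d\ge2$ and $r\le1/100$, each bound, capped at $n$, is optimal up to a constant factor, even among orderings that ignore the other requirement. The construction extends to clouds of different sizes and to all probability measures on the cube. The constants are large, and the results are theoretical.

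## 1. Introduction

This paper asks how well an unordered point set can be turned into a sequence. On the real line, sorting does everything one could want. Neighbors in the list are neighbors in space, and the list moves no more than the points do.

In designing PointNet, Qi, Su, Mo and Guibas [12] considered sorting in higher dimension and rejected it in favor of max pooling. They argued that a stable order would require a proximity-preserving map from space to a line. Sorting has since returned, in architectures that serialize a cloud along a space-filling curve and attend to windows of the list [15]. The objection still applies to these curves. Under any fixed order of space, an arbitrarily small perturbation can make every entry of the list jump by a constant distance.

An ordering may, however, depend on the whole cloud. We determine how much locality and stability such an ordering can have, and find that **the two optimal rates are attained together**. Our ordering, PointCurve, obeys the same bound on spatially small runs as the Hilbert curve. Yet a perturbation of average size $1/n$ makes only a bounded number of its entries jump by a given constant distance, however large $n$ is.

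The difficulty lies in combining the two properties. Locality forces each region of space to occupy a few intervals of the list. When mass enters one region, the intervals after it shift, and so do all their subdivisions. Our main tool divides a moving interval among $q$ recipients, in exact proportions, using nearly linearly many pieces while amplifying the motion by only $O(\log q)$.

Our contributions are the following.

- We parametrize every probability measure on the cube by $[0,1)$, in a way that is both local in the parameter and stable in the measure.
- We derive an ordering of point clouds with both properties at every scale. Under a uniform covering condition, the ambient dimension is replaced by the dimension of the data.
- We prove matching lower bounds for all orderings, when $d\ge2$ and the data dimension is an integer.

## 2. Related Work

**Serialization of Point Clouds.** Space-filling curves give short tours [11] and define the attention windows of Point Transformer V3 [15]. Sverdlov et al. [14] show that the covering numbers of Hilbert-sorted clouds grow polynomially in $n$. These results do not control how the list changes when the cloud is perturbed.

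**Obstructions to Canonicalization.** Zhang et al. [16] observed that rotating a symmetric configuration forces a list to jump. Dym et al. [5] proved that no continuous canonical ordering exists for $d,n\ge2$. Our lower bounds count the entries that must jump. They use the rotation idea and a standard Borsuk–Ulam theorem for products of circles; see [13].

**Simultaneous Couplings.** Blackwell and Dubins [2] represented all measures on one probability space in an almost surely continuous way. Hierarchical correlated sampling gives quantitative versions [3, 6]. The closest result on stability is that of Li and Anantharam [7], who couple all measures on $\mathbb R^d$ at once, within a constant factor of optimal for each cost $\|x-y\|^a$ with $0<a<1$. The stability half of our Theorem 1, taken alone, is a bound of this known kind. Those works give no locality in the random seed. Locality is also what lets us pass to exactly $n$ entries with an optimal error.

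Optimal transport from a fixed source gives another such representation [4]. For a uniform source on a convex body, its optimal Hölder exponent from $W_2$ to $L^2$ is $1/3$ [10]. Memoryless worker–task assignment [1] studies lists that change little when one element is replaced, with no metric on the elements.

## 3. Problem Statement

We work in $[0,1]^d$ with the maximum norm $\|\cdot\|$. A *cloud* $S$ is a nonempty finite multiset of points, and $\mu_S$ is its uniform probability measure. We write $W$ for the 1-Wasserstein distance and put $W(S,T)=W(\mu_S,\mu_T)$. For clouds of equal size, this is the least average displacement over all matchings.

An *ordering* assigns to each $n$-point cloud $S$ a list $P_1(S),\dots,P_n(S)$ of its points, with multiplicity. To compare lists of different lengths, put $P^S(t)=P_{\lfloor nt\rfloor+1}(S)$ for $t\in[0,1)$, and define
$$\Delta_r(S,T)=\big|\{t:\|P^S(t)-P^T(t)\|>r\}\big|,$$
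where $|\cdot|$ is Lebesgue measure. For equal sizes, $\Delta_r$ is the fraction of entries displaced by more than $r$.

Scanned clouds usually lie on surfaces. Call a set **$(A,s)$-thin** if, for all $0<\rho\le R$, its intersection with any closed ball of radius $R$ can be covered by at most $A(R/\rho)^s$ closed balls of radius $\rho$. A cloud or measure is thin if its support is.

We fix $A\ge3^{d+1}$ throughout. Then every subset of the cube is $(A,d)$-thin, so the case $s=d$ imposes no restriction. Subsets of a bounded number of two-dimensional Lipschitz graphs, with bounded Lipschitz constants, are $(A,2)$-thin for suitable $A$.

## 4. Ordering Point Sets

### 4.1. Properties of a Good Ordering

We ask for three properties.

- **Invariance.** The list depends only on the multiset. This is part of our definition.
- **Locality.** At each scale $r$, the list splits into few *runs*, meaning blocks of consecutive entries, each of diameter at most $r$.
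- **Stability.** At each scale $r$, the quantity $\Delta_r(S,T)$ is small when $W(S,T)$ is small.

### 4.2. PointCurve Construction

We first build a map $X_\mu:[0,1)\to[0,1]^d$ for each probability measure $\mu$. The construction has three modules: a hierarchy of soft grids, a rule for splitting intervals, and a refinement step that joins them.

All intervals in the construction have the form $[a,b)$. A *naming* of an interval is a map from it to a fixed set of names that takes finitely many values, each on a subinterval.

**Parameters.** For an integer $G\ge4$, put
$$g=G^d,\qquad B=G^{2d},\qquad k=\lceil d\log_2(2B+1)\rceil,\qquad q=2^k.$$
Since $k=O_d(\log G)$, we can fix $G=G(d,A)$ so large that
$$385\,kg\le B/2,\qquad 2304\,k^2\,8^dA\le G/2. \tag{1}$$

**Soft Grids.** Let $V_0=\{0\}$ and $\phi_{0,0}\equiv1$. For $j\ge1$, let $V_j=(B^{-j}\mathbb Z)^d\cap[0,1]^d$ and
$$\phi_{j,v}(x)=\prod_{i=1}^d\big(1-B^j|x_i-v_i|\big)_+\qquad(v\in V_j).$$
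At each level these functions sum to one on the cube. For $v\in V_j$ and $u\in V_{j+1}$, define
$$a_j(v)=\int\phi_{j,v}\,d\mu,\qquad f_j(v,u)=\int\phi_{j,v}\phi_{j+1,u}\,d\mu .$$
The marginals of $f_j$ are $a_j$ and $a_{j+1}$.

Call $u$ a *child* of $v$ if $\|u-v\|\le B^{-j}$. Only children can have $f_j(v,u)>0$, because distances between these nodes are multiples of $B^{-j-1}$. Each $v$ has at most $q$ children, and we give them distinct *colors* in $\{1,\dots,q\}$, once and for all. The *class* of $u$ is the residue of $B^{j+1}u$ in $(\mathbb Z/G)^d$. Number the classes $1,\dots,g$.

**Stable Splitting of an Interval.** If an interval is cut into $q$ consecutive parts, a shift of the interval moves all the cuts. The next lemma replaces this factor $q$ by $O(\log q)$.

**Lemma 1.** *Let $q=2^k$ with $k\ge1$. There is a set of names, each with a color in $\{1,\dots,q\}$, and a naming $\Sigma_{I,\theta}$ of $I$ for every nonempty bounded interval $I$ and probability vector $\theta\in\mathbb R^q$, such that:*

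1. *color $c$ has total length $\theta_c|I|$;*
2. *at most $2304k^2|\operatorname{supp}\theta|$ names are used;*
3. *for a constant $C_q$ depending only on $q$,*
$$\big|\{t\in I\cap I':\Sigma_{I,\theta}(t)\ne\Sigma_{I',\theta'}(t)\}\big|\le38k\,|I\triangle I'|+C_q|I|\,\|\theta-\theta'\|_1 .$$

The large constant $C_q$ is harmless because our proportions come directly from the data. Only the factor $38k$ compounds from level to level.

**Refinement.** We construct namings $\gamma_j$ of $[0,1)$. Each name determines a node of $V_j$. The set $L_v$ of parameters whose name has node $v$ will have measure $a_j(v)$. The naming $\gamma_0$ is constant. Given $\gamma_j$, perform two steps at each $v$ with $a_j(v)>0$.

1. *Choose a class.* Let $F_{v,i}$ be the sum of $f_j(v,u)$ over children in class $i$. Cut $L_v$, from left to right, into sets of measures $F_{v,1},\dots,F_{v,g}$. A parameter $t$ in the $i$-th set receives the intermediate name $(\gamma_j(t),i)$.
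2. *Choose a child.* Let $\theta^{v,i}$ give weight $f_j(v,u)/F_{v,i}$ to the color of each child $u$ in class $i$. On the interval $I$ of each intermediate name with node $v$ and class $i$, set
$$\gamma_{j+1}(t)=\big(\gamma_j(t),\,i,\,\Sigma_{I,\theta^{v,i}}(t)\big).$$
The node of this name is the child specified by the color of its last entry.

By Lemma 1, node $u$ receives total length $\sum_vf_j(v,u)=a_{j+1}(u)$, as required. The first step limits the number of children among which any one interval is divided. This offsets the extra pieces created by the second step.

Let $v_j(t)$ be the node of $\gamma_j(t)$. Since $\|v_{j+1}(t)-v_j(t)\|\le B^{-j}$, the limit $X_\mu(t)=\lim_jv_j(t)$ exists, and
$$\|X_\mu(t)-v_j(t)\|\le2B^{-j}. \tag{2}$$

### 4.3. Theoretical Analysis

**Locality and stability.** Our first theorem gives $X_\mu$ multivariate forms of two properties of the quantile function.

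**Theorem 1.** *There is $C=C(d,A)$ with the following properties. For every probability measure $\mu$ on $[0,1]^d$, the map $X_\mu$ sends Lebesgue measure to $\mu$. For every $0<r\le1$:*

*(a) If $\mu$ is $(A,s)$-thin, with $1\le s\le d$, then $[0,1)$ splits into at most $Cr^{-s}$ intervals whose images under $X_\mu$ have diameter at most $r$.*

*(b) For all probability measures $\mu,\nu$ on the cube,*
$$\big|\{t:\|X_\mu(t)-X_\nu(t)\|>r\}\big|\le C\,W(\mu,\nu)/r .$$

We obtain the list of an $n$-point cloud by taking one suitable sample of $X_{\mu_S}$ from each of $n$ equal subintervals.

**Theorem 2.** *There are an ordering and a constant $C$, both depending only on $d$ and $A$, such that the following hold for all $1\le s\le d$, all $(A,s)$-thin clouds $S,T$, and all $0<r\le1$.*

*(a) The list of $S$ splits into at most $Cr^{-s}$ runs of diameter at most $r$.*

*(b) With $n$ the smaller of the two cloud sizes,*
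$$\Delta_r(S,T)\le C\left(\frac{W(S,T)}r+\frac{r^{-s}}n\right).$$

The first term in (b) is the response to motion. The second accounts for discontinuities: it allows a bounded number of jumps for each cell in a covering of the data at scale $r$.

**Optimality.** Neither part can be improved by giving up the other.

**Theorem 3.** *Let $d,n\ge2$, let $s\in\{1,\dots,d\}$, and let $0<r\le1/100$ and $\delta>0$. There is $c>0$, depending only on $d$, such that every ordering satisfies the following.*

*(a) The list of some $(A,s)$-thin $n$-point cloud requires at least $c\min\{n,r^{-s}\}$ runs of diameter at most $r$.*

*(b) There are $(A,s)$-thin $n$-point clouds $S,T$, matched so that every point moves by at most $\delta$, with*
$$\Delta_r(S,T)\ge c\min\left\{1,\ \frac\delta r+\frac{r^{-s}}n\right\}.$$

*(c) If the ordering sorts by a fixed total order of the cube and $n$ is even, such clouds exist with $\Delta_r(S,T)=1$.*

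Part (c) confirms the objection of [12] for lexicographic, Morton and Hilbert sorting. Theorem 2 shows how far an ordering that depends on the cloud can overcome it. All proofs are in the supplementary material.

## 5. Applications

Serialized networks operate on windows of the list, and their sensitivity is usually measured in an $\ell_p$ norm. Theorem 2 controls both quantities.

**Corollary 4.** *Let $1<s\le d$, and order the $(A,s)$-thin $n$-point clouds $S,T$ as in Theorem 2. The following hold with constants depending on $d,A,s$ and, in (b), on $p$.*

*(a) The path through the list of $S$ has length $O(n^{1-1/s})$. If $h$ divides $n$, the $n/h$ consecutive windows of $h$ entries have average diameter $O((h/n)^{1/s})$.*

*(b) For $1<p<\infty$ with $p\ne s$,*
$$\frac1n\sum_{i=1}^n\|P_i(S)-P_i(T)\|^p=O\big(W(S,T)+n^{-\min\{1,p/s\}}\big).$$

**Sequence Networks.** Let $\Phi$ be any network on lists that is $L$-Lipschitz in the normalized $\ell_p$ norm of (b). Then $\Phi\circ P$ is exactly permutation invariant. Under the assumptions of the corollary, its values on $S$ and $T$ differ by
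$$O\Big(L\big(W(S,T)+n^{-\min\{1,p/s\}}\big)^{1/p}\Big).$$
No symmetry is required of $\Phi$.

**Missing Points and Outliers.** Suppose $T$ is obtained by deleting a fraction $\eta<1$ of the points of an arbitrary cloud $S$. Then $W(S,T)\le\eta$, so
$$\Delta_r(S,T)=O\big(\eta/r+r^{-d}/|T|\big).$$
Read in reverse, this covers insertion of outliers. One ordering therefore has a guarantee for each of the three corruptions tested in [12]: perturbation, deletion and insertion.

## 6. Conclusion

In fixed dimension, an ordering of point clouds can attain the optimal worst-case rates of locality and stability simultaneously. The instability of space-filling curves comes from fixing the order of space before seeing the cloud. Our constants are far too large for direct use, and a practical ordering with the same guarantees remains to be found.

# Supplementary

## A. Overview

Sec. B proves the splitting lemma. Sec. C proves Theorem 1, and Sec. D deduces Theorem 2 and Corollary 4. Sec. E proves the lower bounds.

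## B. Proof of Lemma 1 (Sec 4.2)

We tile $I$ by dyadic blocks, which stay in place when $I$ shifts, and repeat one colored pattern in every block. A few blocks are only partly used, which distorts the proportions. We first build a pattern that can correct this distortion cheaply.

### B.1. An Adjustable Pattern

**Lemma 2.** *Let $\epsilon=1/(8k)$. There is a finite set of colored names and, for each probability vector $\theta\in\mathbb R^q$ and probability density $w$ on $[0,1)$ with $|w-1|\le\epsilon$, a naming $\Pi_{\theta,w}$ of $[0,1)$ such that:*

1. *color $c$ has $w$-mass $\theta_c$;*
2. *at most $3k|\operatorname{supp}\theta|$ names are used;*
3. *$|\{\Pi_{\theta,w}\ne\Pi_{\theta',w'}\}|\le3k\|w-w'\|_1+C'_q\|\theta-\theta'\|_1$, where $C'_q$ depends only on $q$.*

*Proof.* **Layout.** Identify the colors with the leaves of a complete binary tree of depth $k$. Regard an internal vertex as a set $U$ of leaves with two halves $U_0,U_1$. Write $\theta(U)=\sum_{c\in U}\theta_c$ and
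$$m_U=\min\{\theta(U_0),\theta(U_1)\}.$$

Partition $[0,m_U/k)$ into consecutive parts proportional to $(\theta_c)_{c\in U_0}$. Partition it again in proportion to $(\theta_{c'})_{c'\in U_1}$. For $e=(c,c')\in U_0\times U_1$, let $\lambda_e$ be the length of the overlap of the two corresponding parts. This is the classical northwest-corner coupling. If $m_U=0$, put $\lambda_e=0$.

At most $|U\cap\operatorname{supp}\theta|$ of these numbers are positive. When $m_U>0$, they satisfy
$$\sum_{e\text{ at }U,\ e\ni c}\lambda_e=\frac{m_U}k\,\frac{\theta_c}{\theta(U_i)}\le\frac{\theta_c}k\qquad(c\in U_i). \tag{3}$$
Each leaf has $k$ ancestors, so
$$\lambda_c:=\theta_c-\tfrac12\sum_{e\ni c}\lambda_e\ge0 .$$
The numbers $\lambda_c$ and $\lambda_e$ together sum to one. Lay out intervals $R_c$ and $R_e$ of these lengths in $[0,1)$, in a fixed order. This layout does not depend on $w$.

The interval $R_c$ gets color $c$. The interval $R_e$ will be shared by the two colors of $e$.

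**Correction.** If each $R_e$ were shared equally by $w$-mass, color $c$ would receive
$$\xi_c=w(R_c)+\tfrac12\sum_{e\ni c}w(R_e).$$
We have $|\xi_c-\theta_c|\le\epsilon\theta_c$ and $\sum_c\xi_c=1$. Put $\kappa(U)=\xi(U)/\theta(U)$ whenever $\theta(U)>0$. If $m_U>0$, define
$$\tau_U=\xi(U_0)-\xi(U)\frac{\theta(U_0)}{\theta(U)}=\big(\kappa(U_0)-\kappa(U_1)\big)\frac{\theta(U_0)\theta(U_1)}{\theta(U)},$$
and put $\tau_e=k\lambda_e\tau_U/m_U$ for each pair $e$ at $U$. If $m_U=0$, set these quantities to zero.

Then $|\tau_U|\le2\epsilon m_U$, so $|\tau_e|\le\lambda_e/4\le w(R_e)/2$. We may therefore cut $R_e$, for $e=(c,c')$, at a point $z_e$ so that its left part has $w$-mass $w(R_e)/2-\tau_e$. Give the left part color $c$ and the right part color $c'$. Each of these parts, and each $R_c$, has its own name. At most $(2k+1)|\operatorname{supp}\theta|$ are nonempty, which proves property 2.

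Suppose $\theta_c>0$ and $c\in U_i$. By (3), the corrections at $U$ take from color $c$ the signed mass
$$\theta_c\big(\kappa(U_i)-\kappa(U)\big).$$
This also holds when $m_U=0$, since then $\kappa(U_i)=\kappa(U)$. Summed over the ancestors of $c$, these losses telescope to $\xi_c-\theta_c$. Colors with $\theta_c=0$ receive nothing. This proves property 1.

**Dependence on $w$.** Fix $\theta$, so that only the points $z_e$ can move. Put $\eta=\|w-w'\|_1$ and $\eta_e=\int_{R_e}|w-w'|$. We have $\|\xi-\xi'\|_1\le\eta$ and $|\tau_U-\tau'_U|\le\sum_{c\in U}|\xi_c-\xi'_c|$. Hence
$$\sum_e|\tau_e-\tau'_e|=\sum_U|\tau_U-\tau'_U|\le k\eta .$$
Since $w\ge7/8$, the equations defining $z_e$ and $z'_e$ give
$$\tfrac78|z_e-z'_e|\le\tfrac32\eta_e+|\tau_e-\tau'_e| .$$
Thus $\sum_e|z_e-z'_e|\le\frac87(k+\frac32)\eta\le3k\eta$.

**Dependence on $\theta$.** Fix $w$. The function $(x,y,z)\mapsto xz/y$, extended by zero at the origin, is Lipschitz on the convex cone $|x|,|z|\le2y$, because its gradient is bounded there.

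It follows that the part lengths $m_U\theta_c/(k\theta(U_i))$ are Lipschitz in $\theta$. So, in turn, are the numbers $\lambda$, the endpoints of the intervals $R$, their $w$-masses, and $\xi$. Two more applications of the same fact handle $\tau_U$ and $\tau_e$. The points $z_e$ are then Lipschitz, because the distribution function of $w$ is bi-Lipschitz. All these constants depend only on $q$.

The names occur in a fixed order, so the measure on which two namings differ is at most the total displacement of their endpoints. Changing first $w$ and then $\theta$ proves property 3. ∎

### B.2. Dyadic Blocks

Let $K$ be the power of two with $96k\le K<192k$. The block size must follow $|I|$ without changing all at once. We use a gradual sweep, in the spirit of linear hashing [8].

For $\ell>0$, let $H\in2^{\mathbb Z}$ satisfy $H\le\ell<2H$. Define $b(t,\ell)$ to be the dyadic interval containing $t$ whose length is
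$$2H/K\quad\text{if }(t\bmod H)<\ell-H,\qquad H/K\quad\text{otherwise}.$$
For $t\in I$, put $b_I(t)=b(t,|I|)$. Let $\psi_I(t)\in[0,1)$ be the relative position of $t$ in this block. Let $w_I$ be the density of $\psi_I(t)$ when $t$ is uniform on $I$.

**Lemma 3.** *The map $b_I$ is a naming with at most $4K$ names, and $|w_I-1|\le12/K\le\epsilon$. Moreover,*
$$|\{t\in I\cap I':b_I(t)\ne b_{I'}(t)\}|\le2|I\triangle I'|,\qquad |I|\,\|w_I-w_{I'}\|_1\le6|I\triangle I'|. \tag{4}$$

*Proof.* Write $\ell=|I|$. Each block lies in one period $[iH,(i+1)H)$, and within a period each case of the definition holds on an interval. So the level sets of $b_I$ are intervals. At most $(2K+1)+(K+1)\le4K$ blocks of the two lengths meet $I$.

Call a used block *full* if its level set is the whole block, and *partial* otherwise. The interior of a partial block contains an endpoint of $I$, or a point of $I$ congruent to $\ell-H$ modulo $H$. There are at most four such points. The partial blocks therefore have total length at most $12H/K$.

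Let $F$ be the total length of the full blocks. Each full block contributes its length to $\ell w_I$ at every position, and each partial block contributes at most its length. So $\ell w_I$ takes values in $[F,F+12H/K]$. Its mean $\ell$ lies in the same range, which gives $|w_I-1|\le12/K$.

For the first inequality in (4), assume by symmetry that $\ell\le\ell'=|I'|$. At length $2H$, the formulas with periods $H$ and $2H$ select the same blocks. Hence, for $H\le x\le x'\le2H$,
$$b(t,x)\ne b(t,x')\iff(t\bmod H)\in[x-H,x'-H).$$
Divide $[\ell,\ell']$ at the powers of two. Each period $H$ that occurs satisfies $2H>\ell$, so each residue modulo $H$ occurs at most twice in $I$. Summing over the parts bounds the disagreement by $2(\ell'-\ell)\le2|I\triangle I'|$.

Finally, $|I|w_I$ and $|I'|w_{I'}$ are the densities of the images of Lebesgue measure under $\psi_I$ and $\psi_{I'}$. These maps agree wherever the blocks agree. The two densities therefore differ in $L^1$ by at most $5|I\triangle I'|$. Adding $\big||I|-|I'|\big|$ gives the second inequality. ∎

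### B.3. Combining the Two

Define
$$\Sigma_{I,\theta}(t)=\big(b_I(t),\ \Pi_{\theta,w_I}(\psi_I(t))\big),$$
with the color of the second entry. Since $\psi_I$ is affine on each level set of $b_I$, this is a naming. It uses at most
$$4K\cdot3k|\operatorname{supp}\theta|\le2304k^2|\operatorname{supp}\theta|$$
names. By the definition of $w_I$, color $c$ has length $\theta_c|I|$.

Let $Z=\{\Pi_{\theta,w_I}\ne\Pi_{\theta',w_{I'}}\}$. If the two names of $t\in I\cap I'$ differ, then either its blocks differ or $\psi_I(t)\in Z$. The second event has measure at most $2|I||Z|$. By Lemma 2 and (4), the total is at most
$$(2+36k)|I\triangle I'|+2C'_q|I|\,\|\theta-\theta'\|_1 .$$
This proves Lemma 1. ∎

## C. Proof of Theorem 1 (Sec 4.3)

Constants in this section depend only on $d$ and $A$.

**Distribution.** The law of $v_j$ is $\sum_va_j(v)\delta_v$. Sending $x$ to $v$ with probability $\phi_{j,v}(x)$ shows that this law is within $B^{-j}$ of $\mu$ in $W$. By (2), the law of $X_\mu$ is $\mu$.

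**Number of names.** Suppose that $\mu$ is $(A,s)$-thin. Let $N_j$ be the number of names used by $\gamma_j$.

A node with $a_j(v)>0$ lies within $B^{-j}$ of the support. The support is covered by at most $AB^{js}$ balls of radius $B^{-j}$, so there are at most $5^dAB^{js}$ such nodes. Step 1 makes fewer than $g$ cuts at each of them. The number of intermediate names is therefore at most
$$N_j+g5^dAB^{js}.$$

Next consider the children of $v$ in one class with $f_j(v,u)>0$. They are pairwise at least $GB^{-j-1}$ apart. For each, choose a support point at distance less than $B^{-j-1}$. The chosen points lie within $2B^{-j}$ of $v$ and are pairwise more than $GB^{-j-1}/2$ apart. A ball of radius $GB^{-j-1}/4$ contains at most one of them. Since $1\le s\le d$,
$$|\operatorname{supp}\theta^{v,i}|\le A(8B/G)^s\le8^dAB^s/G .$$
Lemma 1 and (1) now give
$$N_{j+1}\le\tfrac12B^s\big(N_j+g5^dAB^{js}\big).$$
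As $N_0=1$, induction yields
$$N_j\le g5^dA\,B^{js}. \tag{5}$$

**Disagreement of names.** Let $\mu,\nu$ be arbitrary, and mark the objects built from $\nu$ with primes. Put
$$D_j=|\{\gamma_j\ne\gamma'_j\}|,\qquad\beta_v=\sum_u|f_j(v,u)-f'_j(v,u)|,\qquad\beta=\sum_{v\in V_j}\beta_v .$$

The $\ell_1$ distance between two product probability vectors is at most the sum of the distances between their factors. This first gives
$$\sum_v|\phi_{j,v}(x)-\phi_{j,v}(y)|\le2dB^j\|x-y\|.$$
Applying it again to the product of levels $j$ and $j+1$, and integrating over an optimal coupling, gives
$$\beta\le4dB^{j+1}W(\mu,\nu). \tag{6}$$

In Step 1, the class of $t\in L_v$ is found by comparing its rank $|L_v\cap[0,t)|$ with the partial sums of the $F_{v,i}$. For $t\in L_v\cap L'_v$, the two ranks differ by at most $|L_v\triangle L'_v|$. Corresponding partial sums differ by at most $\beta_v$.

So the class can change only if the rank is within $|L_v\triangle L'_v|+\beta_v$ of one of $g-1$ thresholds. The rank map preserves measure on $L_v$, and $\sum_v|L_v\triangle L'_v|\le2D_j$. Hence the intermediate names differ on a set of measure
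$$\widetilde D\le D_j+2g(2D_j+\beta)\le5gD_j+2g\beta. \tag{7}$$

For Step 2, apply Lemma 1 to each intermediate name used by both measures, with intervals $I$ and $I'$. Summed over these names, $|I\triangle I'|$ is at most $2\widetilde D$. The intervals $I$ belonging to $(v,i)$ have total length at most $F_{v,i}$. When $F_{v,i}$ and $F'_{v,i}$ are both positive,
$$F_{v,i}\|\theta^{v,i}-\theta'^{\,v,i}\|_1\le2\sum_{u\text{ in class }i}|f_j(v,u)-f'_j(v,u)| .$$
Consequently $D_{j+1}\le77k\widetilde D+2C_q\beta$. By (6), (7) and (1),
$$D_{j+1}\le\tfrac B2D_j+C_1B^{j+1}W(\mu,\nu).$$
As $D_0=0$, induction yields
$$D_j\le2C_1B^jW(\mu,\nu). \tag{8}$$

**Choice of scale.** Let $j$ be least with $4B^{-j}\le r$, so that $B^j<4B/r$. By (2), the image of each named interval at level $j$ has diameter at most $r$. Thus (5) proves (a). Also by (2), $\|X_\mu(t)-X_\nu(t)\|\le r$ wherever $\gamma_j(t)=\gamma'_j(t)$. Thus (8) proves (b). ∎

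## D. Proofs of Theorem 2 and Corollary 4 (Secs 4.3 and 5)

*Proof of Theorem 2.* Let $S$ have $n$ points, and put $J_i=[(i-1)/n,i/n)$. Form an $n\times n$ matrix with a row for each $J_i$ and a column for each copy of a point of $S$. If $x$ has multiplicity $m(x)$, each of its columns has entry
$$\frac n{m(x)}\,\big|\{t\in J_i:X_{\mu_S}(t)=x\}\big|$$
in row $i$. The matrix is doubly stochastic, so by Birkhoff's theorem its support contains a permutation.

Thus $S$ has a list satisfying $P_i(S)=X_{\mu_S}(t_i)$ for some $t_i\in J_i$. Take the lexicographically first such list. It depends only on $S$.

The $t_i$ increase with $i$, so the intervals of Theorem 1(a) divide the list into runs. This proves (a).

For (b), apply Theorem 1(a) at scale $r/3$. If $J_i$ lies inside one of its intervals, then $\|P^S-X_{\mu_S}\|\le r/3$ on $J_i$. The remaining $J_i$ have total length $O(r^{-s}/|S|)$. The same holds for $T$. By Theorem 1(b), $\|X_{\mu_S}-X_{\mu_T}\|\le r/3$ outside a set of measure $O(W(S,T)/r)$. The triangle inequality completes the proof. ∎

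*Proof of Corollary 4.* A consecutive pair or window of diameter greater than $r$ must cross a boundary between the runs of Theorem 2(a). Among $M$ consecutive pairs, or $M$ disjoint windows, at most $\min\{M,Cr^{-s}\}$ do so. Their diameters sum to at most
$$\int_0^1\min\{M,Cr^{-s}\}\,dr=O(M^{1-1/s}).$$
Taking $M=n-1$ and $M=n/h$ proves (a).

The left side of (b) equals $\int_0^1pr^{p-1}\Delta_r(S,T)\,dr$. By Theorem 2(b), it is at most
$$\frac{Cp}{p-1}W(S,T)+\int_0^1pr^{p-1}\min\{1,Cr^{-s}/n\}\,dr .$$
The last integral is $O(n^{-p/s})$ for $p<s$ and $O(1/n)$ for $p>s$. ∎

## E. Proof of Theorem 3 (Sec 4.3)

We may replace $\delta$ by $\min\{\delta,r\}$, which leaves the claimed bound unchanged. Put
$$y(\alpha)=2r(\cos\alpha,\sin\alpha,0,\dots,0),\qquad M=\lceil2\pi r/\delta\rceil\le8r/\delta .$$
Changing $\alpha$ by at most $\pi/M$ moves $y(\alpha)$ by at most $\delta\le r$. The points $y(\alpha)$ and $-y(\alpha)$ are at least $2\sqrt2\,r$ apart.

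In both constructions below, distinct locations in a cloud are at least $2\sqrt2\,r$ apart. After such a change of angles, an entry of the list therefore either follows the motion of its location or jumps by at least $(2\sqrt2-1)r>r$.

**Two heavy points.** Let $o$ be the center of the cube. Let $S_\alpha$ contain $\lfloor n/2\rfloor$ copies of each of $o\pm y(\alpha)$, together with the origin if $n$ is odd. This cloud has at most three locations, so it is $(A,s)$-thin.

Increase $\alpha$ from $0$ to $\pi$ in $M$ equal steps. The final cloud is the initial one, so the two lists coincide. An entry that followed a rotating location throughout would end at the opposite location. Hence each of the $2\lfloor n/2\rfloor\ge n/2$ entries that start at a rotating location jumps at least once. Some step therefore has
$$\Delta_r\ge\frac1{2M}\ge\frac\delta{16r}. \tag{9}$$

Under a fixed total order and with $n$ even, the two locations occupy the two halves of the list. When one entry jumps, all of them do. This proves (c).

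**Many independent pairs.** Let
$$m=\min\big\{\lfloor n/2\rfloor,\ \lfloor1/(20r)\rfloor^s\big\}\ge40^{-d}\min\{n,r^{-s}\}.$$
Choose distinct centers $o_1,\dots,o_m$ on a grid of spacing $10r$ in $[\frac14,\frac34]^s\times\{\frac12\}^{d-s}$. For $\alpha\in\mathbb R^m$, let $S_\alpha$ consist of the points $o_i\pm y(\alpha_i)$ and $n-2m$ copies of the origin.

These clouds are $(A,s)$-thin. Apart from the origin, they lie within $2r$ of a coordinate-parallel $s$-flat. For $\rho\ge4r$, their part in a ball of radius $R$ is therefore covered by $\lceil R/\rho\rceil^s+1$ balls of radius $\rho$. For $\rho<4r$, that part has at most $2(R/(5r)+7/5)^s+1$ locations. Both counts are at most $3^{d+1}(R/\rho)^s$.

The $2m$ paired points are pairwise more than $r$ apart, so they need $2m$ different runs. This proves (a).

Define $\sigma(\alpha)\in\{\pm1\}^m$ by setting $\sigma_i(\alpha)=1$ exactly when $o_i+y(\alpha_i)$ precedes $o_i-y(\alpha_i)$ in the list of $S_\alpha$. Adding $\pi$ to $\alpha_i$ leaves the cloud unchanged. It therefore negates $\sigma_i$ and preserves the other coordinates.

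Let $\bar\sigma$ be the multilinear interpolation of $\sigma$ from the grid $(\pi/M)\mathbb Z^m$. It is continuous and has the same symmetry. It is thus a section of $\Lambda_1\oplus\dots\oplus\Lambda_m$ over the torus $(\mathbb R/\pi\mathbb Z)^m$, where $\Lambda_i$ is the Möbius line bundle pulled back from the $i$-th circle.

By the Whitney product formula, the top Stiefel–Whitney class of this bundle is the product of the $m$ degree-one generators of the mod 2 cohomology of the torus. This product is nonzero. A bundle with a nowhere-zero section has vanishing top class [9, §4], so $\bar\sigma$ has a zero.

Consequently, a convex combination of the vectors $\sigma(z)$, over the vertices $z$ of one grid cell, is zero. Fix a vertex $z_0$ of that cell. Some vertex $z$ satisfies $\langle\sigma(z),\sigma(z_0)\rangle\le0$, so the two sign vectors differ in at least $m/2$ coordinates.

Every point moves by at most $\delta$ between $S_{z_0}$ and $S_z$. For each pair whose sign changes, at least one of its two entries fails to follow its point. Different pairs occupy different entries, so
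$$\Delta_r(S_{z_0},S_z)\ge\frac m{2n}. \tag{10}$$
The larger of (9) and (10) is at least $c\min\{1,\delta/r+r^{-s}/n\}$, which proves (b). ∎
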